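# Robust Learning and Consistency: How Much Uniformity Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is *robustly* **Ex**-learnable if each of its images under a general recursive operator is learnable in the limit. Case, Jain, Stephan and Wiehagen proved that such a class is consistently learnable, provided that a learner for the image can be computed from the operator. They asked whether this proviso is needed. We determine exactly how far it can be relaxed by computing the learner with an oracle $A$: consistent learnability follows if and only if $A$ computes no function that is diagonally nonrecursive relative to the halting problem. For comeager many $A$ this properly strengthens their theorem. For every oracle that does compute such a function, there is a counterexample which is not even a finite union of conformingly learnable classes. In particular, robust learnability does not imply consistent learnability. We also settle a second question of the same authors by showing that robust conforming learnability does not imply consistent learnability.

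## 1 Introduction

In Gold's model [Gol67], a learner reads the values of a recursive function and has to converge to a program for it. Many learnable classes owe their learnability to a code hidden in their members, and a simple transformation of the data destroys both the code and the learnability. *Robust* learning, which goes back to Bārzdiņš, asks that all images of a class under general recursive operators be learnable. It is *uniform* if a learner for the image can be computed from an index of the operator. Another natural demand is *consistency*: each conjecture has to reproduce the data on which it is based. This is a real restriction [Bar74, BB75]. So is the weaker demand of *conformity*, under which a conjecture may be undefined on the data but must not contradict them [Wie78].

Case, Jain, Stephan and Wiehagen connected these notions by proving
$$\mathbf{UniformRobustEx}\subseteq\mathbf{Cons},$$
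see [CJSW04, Theorem 23]. Their proof applies the recursion theorem to the map from operators to learners. They left open whether $\mathbf{RobustEx}\subseteq\mathbf{Cons}$, and even whether $\mathbf{RobustConf}\subseteq\mathbf{Cons}$. To our knowledge, neither question has been answered since.

We measure uniformity by the Turing degree of the map from operators to learners. Let $\mathbf{UniformRobustEx}[A]$ consist of the classes for which this map can be chosen recursive in $A$. The learners themselves remain ordinary programs without an oracle. The choice $A=\emptyset$ gives $\mathbf{UniformRobustEx}$, and the union over all $A$ is $\mathbf{RobustEx}$. With $K$ denoting the halting problem, our main result, Theorem 8, says that
$$\mathbf{UniformRobustEx}[A]\subseteq\mathbf{Cons}\iff A\text{ computes no function diagonally nonrecursive relative to }K.$$

In Section 3 we prove the implication from right to left. In Section 4 we prove the converse in a strong form. Each remaining oracle admits a class of $\{0,1\}$-valued functions that finitely many conforming learners cannot cover. This answers the first question negatively, see Corollary 16. It also follows that the inclusion holds for comeager many oracles and fails for almost every oracle.

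In Section 5 we answer the second question by a different construction. It gives a class that is not consistently learnable although each of its images has a total conforming learner. Hence $\mathbf{RobustCons}\subset\mathbf{RobustConf}\subset\mathbf{RobustEx}$. In Section 6 we show that, for comeager many oracles, the positive half of Theorem 8 applies to classes which the theorem of [CJSW04] does not cover.

Robustly learnable classes that lie in no recursively enumerable class of recursive functions were found in [Ful90, JSW01]. A natural learnable class that is not robustly learnable was exhibited in [SZ99], and hyperrobust learning was introduced in [OS02]. The closest earlier separations are in [CJSW04]. Theorem 75 there separates robust from uniformly robust learning, but by a class that is robustly consistently learnable. Theorem 49 there gives a robustly conformingly learnable class with no *total* consistent learner, whereas our Theorem 24 excludes all consistent learners.

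Several of our tools are borrowed. The padding operator of Lemma 9 comes from [CJSW04]. We also follow that paper in either splitting an operator or making it constant on a cone, and in treating finitely many functions as exceptions for each operator. The functions with one undefined value in Lemma 10 adapt the technique behind the anomaly hierarchy of [CS83]. Our use of trees with few infinite branches is related to [OS02]. Surveys of the area include [JS03, ZZ08].

## 2 Notation and Preliminaries

We mostly use the notation of [CJSW04], and refer to [Rog67] for recursion theory. The set of natural numbers is $N$, and $\subset$ means proper inclusion. We write $\mathcal R$ for the class of total recursive functions. The classes of total and of total recursive $\{0,1\}$-valued functions are $\mathcal T_{0,1}$ and $\mathcal R_{0,1}$.

The finite strings over $N$ form the set $\mathrm{SEG}$, the binary ones form $\mathrm{SEG}_{0,1}$, and $\Lambda$ is the empty string. Finite and infinite sequences are identified with functions, and $f[n]=f(0)\cdots f(n-1)$. For binary $\sigma$, let $[\sigma]=\{f\in\mathcal T_{0,1}\mid\sigma\subseteq f\}$. A string counts as an extension of itself. We write $\eta\sim\eta'$ if the partial functions $\eta,\eta'$ agree wherever both are defined.

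Fix an acceptable programming system $\varphi$ with step counting measure $\Phi$. The restriction of $\varphi_p$ to those $x<s$ with $\Phi_p(x)<s$ is $\varphi_{p,s}$. The *rows* of $\varphi_i$ are the functions $y\mapsto\varphi_i(\langle x,y\rangle)$, $x\in N$. The halting problem is $K$, its jump is $K'$, and $\varphi^K_i$ and $W^K_i$ are the usual relativized numberings. A total function $d$ is *diagonally nonrecursive relative to $K$*, briefly $\mathrm{DNR}^K$, if $d(i)\ne\varphi^K_i(i)$ whenever the right side is defined.

### 2.1 Function Identification

A *learner* is a partial recursive map from $\mathrm{SEG}$ to $N$. Let $\mathbf M_0,\mathbf M_1,\dots$ be an acceptable numbering of the learners. A learner $\mathbf M$ is *consistent at* $\sigma$ if $\mathbf M(\sigma)$ is defined and $\sigma\subseteq\varphi_{\mathbf M(\sigma)}$. It *fails at* $\sigma$ if $\mathbf M(\sigma)$ is undefined or $\sigma\not\sim\varphi_{\mathbf M(\sigma)}$.

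**Definition 1** [Gol67, Bar74, Wie78] Let $f\in\mathcal R$.

- (a) $\mathbf M$ **Ex**-*identifies* $f$, written $f\in\mathbf{Ex}(\mathbf M)$, if there is a program $p$ for $f$ with $\mathbf M(f[n])=p$ for almost all $n$.
- (b) $\mathbf M$ **Cons**-*identifies* $f$ if it **Ex**-identifies $f$ and is consistent at every $f[n]$.
- (c) $\mathbf M$ **Conf**-*identifies* $f$ if it **Ex**-identifies $f$ and fails at no $f[n]$.

For each of these criteria $\mathbf I$, a class $\mathcal C\subseteq\mathcal R$ belongs to $\mathbf I$ if one learner $\mathbf I$-identifies all its members. It belongs to $\mathcal R\mathbf{Conf}$ if one total learner **Conf**-identifies all its members.

From $j$ one can compute a total learner $\mathbf M'_j$ with $\mathbf{Ex}(\mathbf M_j)\subseteq\mathbf{Ex}(\mathbf M'_j)$. On input $\sigma$, it outputs $\mathbf M_j(\tau)$ for the longest $\tau\subseteq\sigma$ on which $\mathbf M_j$ halts within $|\sigma|$ steps, and $0$ if there is none.

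### 2.2 Operators

We represent operators by total recursive monotone maps $\Theta:\mathrm{SEG}\to\mathrm{SEG}$. For a partial or total function $\eta$, put
$$\Theta(\eta)=\bigcup\{\Theta(\sigma)\mid\sigma\in\mathrm{SEG},\ \sigma\subseteq\eta\}.$$
The operator is *general recursive* if $\Theta(f)$ is total for every total $f$.

Time-bounded simulation of oracle programs gives the standard uniformly recursive list $\Theta_0,\Theta_1,\dots$ of such maps, see [JSW01]. From a program for a general recursive operator one can compute an $e$ such that $\Theta_e$ agrees with it on total functions. From $e$ and $p$ one can compute a *standard program* for $\Theta_e(\varphi_p)$.

**Definition 2** Let $\mathbf I$ be a criterion and $A\subseteq N$.

- (a) [Ful90, JSW01] $\mathcal C\in\mathbf{RobustI}$ if $\Theta(\mathcal C)\in\mathbf I$ for every general recursive $\Theta$.
- (b) $\mathcal C\in\mathbf{UniformRobustI}[A]$ if there is a total $g\le_T A$ such that $\mathbf M_{g(e)}$ $\mathbf I$-identifies all members of $\Theta_e(\mathcal C)$ whenever $\Theta_e$ is general recursive.

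For $A=\emptyset$, part (b) is the notion $\mathbf{UniformRobustI}$ of [JSW01, CJSW04].

### 2.3 Some Useful Propositions

The facts collected here are known or routine.

**Proposition 3** *The types* **Cons** *and* $\mathcal R\mathbf{Conf}$ *are closed under adding finitely many recursive functions to a class.*

PROOF. If one of the added functions extends the input, output a fixed program for the first such function. Otherwise follow the given learner. ■

The next proposition is an effective form of the argument in [CJSW04, Claim 38].

**Proposition 4** *From a binary string $\tau$ and a finite set $J\subseteq N$ one can compute an index $i(\tau,J)$ with the following property. Suppose that no $\mathbf M_j$, $j\in J$, fails at any binary extension of $\tau$. Then $\varphi_{i(\tau,J)}$ is total, and every $f\in[\tau]$ that is* **Ex**-*identified by some $\mathbf M_j$, $j\in J$, is one of its rows.*

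PROOF. For $j\in J$ and binary $\gamma\supseteq\tau$, build $f_{j,\gamma}$ as follows. Start with $\sigma=\gamma$, and repeatedly append $0$ to $\sigma$ if $\mathbf M_j(\sigma0)=\mathbf M_j(\gamma)$, and $1$ otherwise. Let the rows of $\varphi_{i(\tau,J)}$ list these functions and $0^\infty$. Under the hypothesis they are all total.

Suppose $\mathbf M_j$ identifies $f\in[\tau]$, and take $\gamma$ with $\tau\subseteq\gamma\subseteq f$ from which on its conjecture is constant. Let $\gamma\subseteq\sigma\subseteq f$. If $\sigma0\subseteq f$, then $\mathbf M_j(\sigma0)=\mathbf M_j(\gamma)$. If $\sigma1\subseteq f$, these conjectures differ, since $\mathbf M_j$ does not fail at $\sigma0$. Hence $f=f_{j,\gamma}$. ■

**Proposition 5** *From $c$ one can compute a total learner that* **Ex**-*identifies all $\varphi_p$ with $p\in W^K_c$, provided that all these functions are total.*

PROOF. Uniformly in $c$, write $W^K_c=\{p\mid(\exists s)(\forall t)R(p,s,t)\}$ with $R$ recursive. On input $\sigma$, take the least $\langle p,s\rangle\le|\sigma|$ such that $\varphi_{p,|\sigma|}\sim\sigma$ and $R(p,s,t)$ holds for all $t\le|\sigma|$. Output $p$, or $0$ if there is no such pair. A pair passes these tests forever exactly if $s$ witnesses $p\in W^K_c$ and $\varphi_p$ is the input function. Every other pair is eventually discarded for good. ■

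**Proposition 6** [FW79] *From $n$ one can compute a learner that* **Ex**-*identifies every total function among $\varphi_0,\dots,\varphi_n$.*

**Proposition 7** *Suppose $A$ computes a $\mathrm{DNR}^K$ function. Then there is a total $A$-recursive procedure which, given $c$ and $n\ge1$, returns a number that lies outside $W^K_c$ whenever $\mathrm{card}(W^K_c)\le n$.*

PROOF. Let $d\le_TA$ be $\mathrm{DNR}^K$, and view numbers as codes of $n$-tuples. For $j<n$, compute $u_j$ such that $\varphi^K_{u_j}(u_j)$ is the $j$-th component of the $j$-th element enumerated into $W^K_c$, if that element exists (counting from $0$). Return the code of $(d(u_0),\dots,d(u_{n-1}))$. ■

## 3 Oracle Uniformity and Consistency

We now state the main result. For $A=\emptyset$, part (c) is Theorem 23 of [CJSW04].

**Theorem 8** *For every $A\subseteq N$, the following are equivalent.*

- (a) *$A$ computes no $\mathrm{DNR}^K$ function.*
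- (b) $\mathbf{UniformRobustEx}[A]\subseteq\mathbf{UniformRobustCons}[A\oplus K]$.
- (c) $\mathbf{UniformRobustEx}[A]\subseteq\mathbf{Cons}$.
- (d) *Every class $\mathcal C\subseteq\mathcal R_{0,1}$ in $\mathbf{UniformRobustEx}[A]$ is a union of finitely many classes from* **Conf**.

The following lemma isolates the part of the proof in [CJSW04] that needs no uniformity.

**Lemma 9** *From a program for a total learner $\mathbf L$ one can compute programs for a general recursive operator $\Gamma_{\mathbf L}$ and a learner $\mathbf L^*$ such that $\mathbf L^*$* **Cons**-*identifies every $f\in\mathcal R$ with $\Gamma_{\mathbf L}(f)\in\mathbf{Ex}(\mathbf L)$.*

PROOF. Define a partial recursive map $w$ on strings. Let $w(\Lambda)=\Lambda$. If $w(\sigma)$ is defined and $a\in N$, let $\rho=w(\sigma)\cdot(a+1)$, and put $w(\sigma a)=\rho0^m$ for the least $m$, if any, such that
$$\rho\subseteq\varphi_{\mathbf L(\rho0^m),m}.$$
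On input $f$, the operator $\Gamma_{\mathbf L}$ writes out $w(f[1])\subset w(f[2])\subset\cdots$, emitting one $0$ each time a value of $m$ is rejected. Its output is infinite even if one of the searches never ends. So it is general recursive.

Let $\mathrm{dec}(p)$ be a program for the sequence obtained by computing $\varphi_p(0),\varphi_p(1),\dots$ in order, deleting the zeros, and subtracting $1$ from the other values. Put $\mathbf L^*(\sigma)=\mathrm{dec}(\mathbf L(w(\sigma)))$. By the choice of $m$, this learner is consistent wherever it is defined.

Suppose $\mathbf L$ identifies $\Gamma_{\mathbf L}(f)$. If a search along $f$ never ended, then $\Gamma_{\mathbf L}(f)=\rho0^\infty$ for the corresponding $\rho$. But then every sufficiently large $m$ would end that search. So all $w(f[n])$ are defined. They are ever longer prefixes of $\Gamma_{\mathbf L}(f)$, so $\mathbf L^*$ converges on $f$. By consistency, its final conjecture is correct. ■

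PROOF OF THEOREM 8. The identity operator shows that (b) implies (c), and (c) trivially implies (d). That (d) implies (a) is Theorem 12 below.

Assume (a), and let $g\le_TA$ witness $\mathcal C\in\mathbf{UniformRobustEx}[A]$. Choose a total recursive $\ell$ such that $\lim_s\ell(i,s)=\varphi^K_i(i)$ whenever the right side is defined. Define total learners
$$\mathbf L_i(\sigma)=\mathbf M'_{\ell(i,|\sigma|)}(\sigma).$$
There is a total recursive $r$ such that, whenever $\Theta_e$ is general recursive, $\Theta_{r(e,i)}$ agrees with $\Gamma_{\mathbf L_i}\circ\Theta_e$ on total functions.

For each $e$, the total function $i\mapsto g(r(e,i))$ is recursive in $A$, and therefore is not $\mathrm{DNR}^K$. So a dovetailed search with oracle $A\oplus K$ finds an $i$ with
$$g(r(e,i))=\varphi^K_i(i).$$
For this $i$, the learners $\mathbf L_i$ and $\mathbf M'_{g(r(e,i))}$ agree on all sufficiently long strings. If $\Theta_e$ is general recursive, then $\mathbf L_i$ therefore identifies $\Gamma_{\mathbf L_i}(\Theta_e(f))$ for every $f\in\mathcal C$. By Lemma 9, $\mathbf L_i^*$ **Cons**-identifies all members of $\Theta_e(\mathcal C)$. An index of $\mathbf L_i^*$ has been computed from $e$ with oracle $A\oplus K$, so (b) holds. ■

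## 4 Robust Learning without Conformity

This section completes the proof of Theorem 8. The counterexample is drawn from a $K$-recursive pool of labelled programs, each undefined on at most one argument. Given the image of a function under $\Theta_e$, a learner can find in the limit the first program of the pool that might account for it. The learner then has to decide whether to trust this program or to consult a finite list of exceptions. It decides by reading the label.

A $\mathrm{DNR}^K$ function is used twice: to make all programs on the list total, and to choose a label under which no exception is wrongly trusted. The first use rests on the following lemma.

**Lemma 10** *There are uniformly partial recursive $\{0,1\}$-valued functions $\delta_{i,b}$ and a partial $K$-recursive function $\mathrm{bad}$ such that, for all $i,b\in N$:*

- (a) *$\delta_{i,b}$ is undefined on at most one argument.*
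- (b) *$\delta_{i,b}$ is total unless $\mathrm{bad}(i)$ is defined and equals $b$.*
- (c) *If $\varphi_i$ is total, then $\delta_{i,b}$ is total and differs from each row of $\varphi_i$ infinitely often.*

PROOF. Let $(b_n,x_n)$, $n\in N$, be a recursive list in which every pair occurs infinitely often. For given $i$, put
$$z_0=0,\qquad z_{n+1}=z_n+1+\Phi_i(\langle x_n,z_n\rangle).$$
This sequence ends at $z_n$ if $\varphi_i(\langle x_n,z_n\rangle)$ is undefined. Given $i$ and $y$, one can decide whether $y=z_n$ for some $n$, and find that $n$. Define
$$\delta_{i,b}(y)=\begin{cases}1-\min\{1,\varphi_i(\langle x_n,y\rangle)\},&\text{if }y=z_n\text{ and }b_n=b;\\0,&\text{if there is no such }n.\end{cases}$$
If the sequence ends at $z_n$, then $n$ can be found with oracle $K$, and we put $\mathrm{bad}(i)=b_n$. In that case $\delta_{i,b}(y)$ is undefined only for $y=z_n$ and $b=b_n$. If the sequence does not end, all $\delta_{i,b}$ are total. This gives (a) and (b). If $\varphi_i$ is total, then $\delta_{i,b}$ differs from row $x$ at every $z_n$ with $(b_n,x_n)=(b,x)$, which gives (c). ■

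For binary $\sigma$, let $\delta^\sigma_{i,b}$ be the function that agrees with $\sigma$ below $|\sigma|$ and with $\delta_{i,b}$ elsewhere.

For a program $p$, put $Y(p)=\{f\in\mathcal T_{0,1}\mid\varphi_p\subseteq f\}$. Say that a string $\rho$ *$e$-excludes $p$ at level $s$* if
$$\Theta_e(\gamma)\not\sim\rho\quad\text{for every binary }\gamma\text{ of length }s\text{ with }\gamma\sim\varphi_{p,s}.$$
This relation is decidable, and it persists when $\rho$ is extended or $s$ is increased. Say that $\rho$ *$e$-excludes* $p$ if it does so at some level.

**Lemma 11** *Let $\Theta_e$ be general recursive and let $F$ be total. Then $F\in\Theta_e(Y(p))$ iff no prefix of $F$ $e$-excludes $p$.*

PROOF. If $F=\Theta_e(f)$ with $f\in Y(p)$, then $\gamma=f[s]$ prevents exclusion at level $s$. Conversely, suppose that no prefix of $F$ $e$-excludes $p$. Then the binary $\gamma$ with $\gamma\sim\varphi_{p,|\gamma|}$ and $\Theta_e(\gamma)\sim F[|\gamma|]$ form an infinite tree. By König's Lemma it has an infinite branch $f$. This $f$ lies in $Y(p)$, and $\Theta_e(f)=F$ because $\Theta_e(f)$ is total. ■

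Finally, call a binary string $\sigma$ *$e$-flat* if $\Theta_e(\gamma)\sim\Theta_e(\gamma')$ for all binary $\gamma,\gamma'\supseteq\sigma$. Flatness is decidable with oracle $K$. For general recursive $\Theta_e$ it means that $\Theta_e$ is constant on $[\sigma]$.

**Theorem 12** *Suppose $A$ computes a $\mathrm{DNR}^K$ function. Then there is a class $\mathcal C\subseteq\mathcal R_{0,1}$ in $\mathbf{UniformRobustEx}[A]$ that is not a union of finitely many classes from* **Conf**.

PROOF. *The pool.* A *request* is a tuple $(\tau,i,b,\alpha)$ with $\tau\in\mathrm{SEG}_{0,1}$, $i,b\in N$ and $\alpha\in\mathrm{SEG}$. Number all requests recursively and without repetition. The last component of request $m$ is its *label* $\alpha_m$.

With oracle $K$ we compute programs $p_0,p_1,\dots$ in turn. Let request $m$ be $(\tau,i,b,\alpha)$.

1. Put $\sigma=\tau$.
2. For each $e<|\alpha|$ in turn, ask whether there is a binary $\sigma'\supseteq\sigma$ such that $\Theta_e(\sigma')$ $e$-excludes all of $p_0,\dots,p_{m-1}$. If so, replace $\sigma$ by the first such $\sigma'$ found.
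3. Let $p_m$ be a program for $\delta^\sigma_{i,b}$, obtained effectively from $\sigma,i,b$.

The questions in step 2 are $\Sigma_1$, so $m\mapsto p_m$ is total and $K$-recursive. Each $Y(p_m)$ has one or two elements, and they extend the string $\tau$ of the request.

Let $\mathrm{rk}(e,m)$ be the least $n$ such that no prefix of $\Theta_e(\varphi_{p_m})$ $e$-excludes $p_n$. The prefixes of any member of $Y(p_m)$ show that $n=m$ has this property, whether or not $\Theta_e$ is general recursive. Given $p_m$ and $p_n$, the property is $\Pi_1$. So $\mathrm{rk}$ is total and $K$-recursive, and $\mathrm{rk}(e,m)\le m$.

**Claim 13** *Let request $m$ be $(\tau,i,b,\alpha)$, and let $e<|\alpha|$. If $\Theta_e$ is general recursive and no binary extension of $\tau$ is $e$-flat, then $\mathrm{rk}(e,m)=m$.*

PROOF. Let $\sigma$ be the current string when step 2 reaches $e$. The set $\Theta_e([\sigma])$ is infinite. Otherwise, a long enough prefix of $\sigma0^\infty$ would have an image compatible with only one member of this set, and that prefix would be $e$-flat.

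The set $\bigcup_{n<m}\Theta_e(Y(p_n))$ is finite, so some $f\in[\sigma]$ has its image outside it. By Lemma 11, a long enough prefix of $f$ can serve as $\sigma'$. Hence the answer in step 2 is yes. Since $\varphi_{p_m}$ extends the string chosen there, $\mathrm{rk}(e,m)\ge m$. □

*The cones.* We define binary strings $\tau_0\subseteq\tau_1\subseteq\cdots$ and finite sets $J_k$, starting from $\tau_{-1}=\Lambda$ and $J_{-1}=\emptyset$. "Least" refers to a fixed recursive numbering of the strings. Stage $k$ asks two questions.

1. Does $\mathbf M_k$ fail at some binary extension of $\tau_{k-1}$? If so, let $\tau'$ be the least such extension and put $J_k=J_{k-1}$. If not, put $\tau'=\tau_{k-1}$ and $J_k=J_{k-1}\cup\{k\}$.
2. Does $\tau'$ have a $k$-flat binary extension? If so, let $\tau_k$ be the least one. If not, put $\tau_k=\tau'$.

Let $i_k=i(\tau_k,J_k)$ be as in Proposition 4.

These questions are $\Sigma_2$, so oracle $K$ need not answer them. It can, however, carry out the search that follows a positive answer. For each of the $4^{k+1}$ ways of guessing the answers in stages $0,\dots,k$, run the construction according to the guesses. A run either searches forever or produces one candidate for $(\tau_k,i_k)$. Let $P_k$ be the set of these candidates. Then $P_k$ is r.e. in $K$ uniformly in $k$, has at most $4^{k+1}$ elements, and contains $(\tau_k,i_k)$.

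*The advice.* By recursion on $k$ we define a number $b(k)$, a set $Q_k$ and a number $a(k)$, in this order.

- Choose $b(k)$ outside $\{\mathrm{bad}(i)\mid(\tau,i)\in P_k\text{ and }\mathrm{bad}(i)\text{ is defined}\}$.
- Let $Q_k$ be the set of numbers of the requests $(\tau,i,b(k),a[k])$ with $(\tau,i)\in P_k$. Here $a[k]=a(0)\cdots a(k-1)$ is already known.
- Choose $a(k)$ outside
$$\{\alpha_n(k)\mid k<|\alpha_n|\text{ and }n=\mathrm{rk}(k,m)\text{ for some }m\in Q_0\cup\dots\cup Q_k\}.$$

Each set to be avoided has at most $4^{k+2}$ elements. It is r.e. in $K$, with an index computable from $k$ and the numbers already chosen. We make the choices by Proposition 7, so that $a,b\le_TA$. By Lemma 10(b), $\varphi_{p_m}$ is total for *every* $m\in Q_k$, including those $m$ that come from wrong guesses.

*The class.* Let $m_k\in Q_k$ be the number of the request $(\tau_k,i_k,b(k),a[k])$. Put
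$$f_k=\varphi_{p_{m_k}},\qquad\mathcal C=\{f_k\mid k\in N\}.$$
Then $f_k\in\mathcal R_{0,1}$ and $\tau_k\subseteq f_k$.

**Claim 14** *None of $\mathbf M_0,\dots,\mathbf M_k$* **Conf**-*identifies $f_k$.*

PROOF. If $j\le k$ and $j\notin J_k$, then $\mathbf M_j$ fails at a prefix of $\tau_k$, and hence of $f_k$.

The learners with indices in $J_k$ fail at no binary extension of $\tau_k$. By Proposition 4, $\varphi_{i_k}$ is total, and every member of $[\tau_k]$ that one of them identifies is a row of $\varphi_{i_k}$. But $f_k$ is a finite variant of $\delta_{i_k,b(k)}$, so by Lemma 10(c) it is not such a row. □

**Claim 15** $\mathcal C\in\mathbf{UniformRobustEx}[A]$.

PROOF. Let $p_{n,s}$ be a recursive approximation with $\lim_sp_{n,s}=p_n$. The standard programs for the functions $\Theta_e(\varphi_{p_m})$, $m\in Q_0\cup\dots\cup Q_e$, form a set that is r.e. in $K$. Let $\mathbf E_e$ be the learner that Proposition 5 provides for this set. Define $\mathbf L_e$ as follows.

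$\mathbf L_e(F[s])$

1. Look for the least $n\le s$ such that $F[s]$ does not $e$-exclude $p_{n,s}$ at level $s$.
2. If this $n$ exists, $e<|\alpha_n|$ and $\alpha_n(e)=a(e)$, output the standard program for $\Theta_e(\varphi_{p_{n,s}})$.
3. Otherwise output $\mathbf E_e(F[s])$.

End

This learner uses no oracle. Its index is computable from $e$, $a[e+1]$ and $b[e+1]$, and hence from $e$ with oracle $A$.

Let $\Theta_e$ be general recursive and $F=\Theta_e(f_k)$. For large $s$ we have $p_{n,s}=p_n$ for all $n\le m_k$. Since exclusion persists, the number found in step 1 converges to $\mathrm{rk}(e,m_k)$. There are three cases.

*Case 1:* $k\le e$. By the choice of $a(e)$, the condition in step 2 is false for $n=\mathrm{rk}(e,m_k)$. So $\mathbf L_e$ eventually follows $\mathbf E_e$. All programs supplied to $\mathbf E_e$ compute total functions, and one of them computes $F$. Thus $F$ is identified.

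*Case 2:* $k>e$ and $\tau_e$ is $e$-flat. Both $f_k$ and $f_e$ extend $\tau_e$. So $F=\Theta_e(f_e)$, which is identified by Case 1.

*Case 3:* $k>e$ and $\tau_e$ is not $e$-flat. Then the second question of stage $e$ had a negative answer, so no binary extension of $\tau_k$ is $e$-flat. Claim 13 gives $\mathrm{rk}(e,m_k)=m_k$. The label of $m_k$ is $a[k]$, whose value at $e$ is $a(e)$. Hence step 2 eventually always applies, and $\mathbf L_e$ converges to the standard program for $\Theta_e(\varphi_{p_{m_k}})=F$. □

By Claim 14, no finite set of conforming learners covers $\mathcal C$. Together with Claim 15 this proves the theorem. ■

**Corollary 16** $\mathbf{RobustEx}\not\subseteq\mathbf{Conf}$, *and hence* $\mathbf{RobustEx}\not\subseteq\mathbf{Cons}$. *This is witnessed by a subclass of $\mathcal R_{0,1}$ in* $\mathbf{UniformRobustEx}[K']$.

PROOF. The oracle $K'$ decides whether $\varphi^K_i(i)$ is defined, so it computes a $\mathrm{DNR}^K$ function. ■

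**Corollary 17** *The set of $A$ with $\mathbf{UniformRobustEx}[A]\subseteq\mathbf{Cons}$ is comeager and has measure $0$.*

PROOF. We recall the standard arguments for the corresponding facts about condition (a) of Theorem 8. Cut $A$ into consecutive blocks, block $i$ having length $i+1$. The number written in block $i$ equals $\varphi^K_i(i)$ with probability at most $2^{-i-1}$. By the Borel–Cantelli Lemma, almost every $A$ computes a finite variant of a $\mathrm{DNR}^K$ function, and hence computes such a function.

Now let $\Psi$ be an oracle program and $\sigma$ a binary string. By the recursion theorem there is an $i$ such that $\varphi^K_i(i)=\Psi^\tau(i)$ for the first binary $\tau\supseteq\sigma$ found that makes the right side converge. If there is no such $\tau$, then $\Psi^A$ is partial for all $A\in[\sigma]$. If there is one, then $\Psi^A$ is not $\mathrm{DNR}^K$ for any $A\in[\tau]$. So each $\Psi$ yields a $\mathrm{DNR}^K$ function only on a nowhere dense set. ■

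**Corollary 18** *Suppose $K\le_TA$ and $A$ is r.e. in $K$. Then $\mathbf{UniformRobustEx}[A]=\mathbf{UniformRobustCons}[A]$ iff $A<_TK'$.*

PROOF. By Arslanov's completeness criterion relativized to $K$, such an $A$ computes a $\mathrm{DNR}^K$ function iff $A\equiv_TK'$, see [Ars81, JLSS89]. Apply Theorem 8, noting that $A\oplus K\equiv_TA$. ■

## 5 Robust Conformity versus Consistency

The class of Theorem 12 has no conforming learner. One might therefore hope that conformity of the learners for the images could take the place of uniformity. Theorem 24 shows that it cannot. Its proof thins out a recursive tree once for each operator, in the manner of the splitting tree constructions of degree theory.

In this section, members of $\mathrm{SEG}$ also serve as *words*. The letters $0$ and $1$ are *bits*. The letter $p+2$ is a *tag* naming program $p$, and is written $\#p$.

**Definition 19** A *frame* is a total recursive map $h:\mathrm{SEG}\to\mathrm{SEG}_{0,1}$ such that $h(w)\subset h(wa)$ and $h(w0)\not\sim h(w1)$ for all words $w$ and letters $a$. It extends to infinite words by taking unions. A word $w$ is *closed for $h$* if $\varphi_p\subseteq h(w)$ for every tag $\#p$ in $w$. Let
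$$\mathcal D(h)=\{h(w\,\#p\,y)\mid w\text{ is closed for }h,\ y\in\mathcal T_{0,1},\ \varphi_p=h(w\,\#p\,y)\}.$$

Thus $\mathcal D(h)\subseteq\mathcal R_{0,1}$. The words that are not closed for $h$ form an r.e. set.

**Lemma 20** *$\mathcal D(h)\notin\mathbf{Cons}$ for every frame $h$.*

PROOF. Let $\mathbf M$ be a learner. By the recursion theorem there is a $p$ with $\varphi_p=\bigcup_nh(w_n)$, where the words $w_n$ are built as follows. Put $w_0=\#p$. Given $w_n$, wait until $\mathbf M$ is seen to be consistent at both $h(w_n0)$ and $h(w_n1)$. Its two conjectures there must differ. Put $w_{n+1}=w_nb$, where $b=0$ if $n=0$, and otherwise $b$ is a bit with $\mathbf M(h(w_nb))\ne\mathbf M(h(w_n))$.

If all $w_n$ are defined, then $\varphi_p\in\mathcal D(h)$ and $\mathbf M$ diverges on $\varphi_p$. Otherwise $\varphi_p=h(w_n)$ for the last $w_n$, and $\mathbf M$ is not consistent at $h(w_nb)$ for some bit $b$. The word $w_nb$ is closed. The recursion theorem gives a $q$ with $\varphi_q=h(w_nb\,\#q\,0^\infty)$. This function lies in $\mathcal D(h)$, and $\mathbf M$ does not **Cons**-identify it. ■

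**Lemma 21** *For every frame $h$ and every general recursive $\Theta$ there is a frame $h'$ with $\mathcal D(h')\subseteq\mathcal D(h)$ and $\Theta(\mathcal D(h'))\in\mathcal R\mathbf{Conf}$.*

PROOF. Finite classes are in $\mathcal R\mathbf{Conf}$, so we may assume:

$(*)$ $\Theta(\mathcal D(h'))$ is infinite for every frame $h'$ with $\mathcal D(h')\subseteq\mathcal D(h)$.

**Claim 22** *There is an algorithm that takes a word $u$ and programs for a finite set $G\subseteq\mathcal R$, and halts whenever $u$ is closed for $h$. If it halts, it returns a word $v$ such that*

- (a) *$\Theta(h(uv))\not\sim F$ for all $F\in G$, and*
- (b) *$\varphi_q\subseteq h(uv)$ for every tag $\#q$ in $v$.*

PROOF. By the recursion theorem with parameters and the s-m-n theorem, we define a search and a total recursive function $r$ simultaneously, uniformly in the input. For a word $x$, let $x^r$ result from replacing each tag $\#p$ by $\#r(p)$.

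At stage $s$, the search examines all $v=(xy)^r$, where $x$ is among the first $s$ words and $y$ is binary of length $s$. It stops and returns $v$ if (a) holds and $\varphi_{p,s}\subseteq h(uv)$ for every tag $\#p$ in $x$. These are finitely many decidable tests. The function $\varphi_{r(p)}$ is the union of the $\varphi_{p,s}$ over all stages $s$ that the search reaches. If the search stops at stage $s$, then $\varphi_{r(p)}=\varphi_{p,s}$ for all $p$, so (b) holds too.

Suppose that $u$ is closed and the search never stops. Then $\varphi_{r(p)}=\varphi_p$ for all $p$. Consider the frame $\tilde h(x)=h(ux^r)$. If $w$ is closed for $\tilde h$, then $uw^r$ is closed for $h$. Hence $\mathcal D(\tilde h)\subseteq\mathcal D(h)$.

By $(*)$ there is an $f\in\mathcal D(\tilde h)$ with $\Theta(f)\notin G$. Write $f=\tilde h(w\,\#p\,y)$ as in Definition 19. The string $\tilde h(w\,\#p\,y[s])$ is a prefix of $f$ of length at least $s$. It therefore contains $\varphi_{q,s}$ for every tag $\#q$ in $w\,\#p$. For large $s$, its image under $\Theta$ is incompatible with every member of $G$. So the search stops, a contradiction. □

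List all words recursively and without repetition as $w_0=\Lambda,w_1,\dots$, each after its proper prefixes. We define a recursive map $j$ on words, numbers $0=\ell_0<\ell_1<\cdots$, and, for some $n$, a string $\rho_n$ called a *signal*. Put $j(\Lambda)=\Lambda$.

Stage $n\ge1$

1. Write $w_n=wa$. For $m<n$ let $F_m=\Theta(h(j(w_m)0^\infty))$.
2. Choose $\ell_n>\ell_{n-1}$ such that $\Theta(h(j(w)0^{\ell_n}))$ is at least as long as every signal defined so far. Put $u=j(w)0^{\ell_n}1$.
3. If $a$ is a bit, put $j(w_n)=u$.
4. If $a$ is a tag, run the algorithm of Claim 22 on $u$ and $\{F_m\mid m<n\}$. In parallel, search for evidence that $u$ is not closed for $h$. If the algorithm returns $v$ first, put $j(w_n)=uva$ and $\rho_n=\Theta(h(uv))$. If the evidence comes first, put $j(w_n)=ua$ and define no signal.

End stage $n$

Every stage terminates. Put $h'=h\circ j$. For some $\ell$, one of $j(w0),j(w1)$ extends $j(w)0^\ell1$ and the other extends $j(w)0^\ell0$. So $h'$ is a frame.

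Let $w$ be closed for $h'$. Each tag in $j(w)$ either occurs in $w$ or comes from a word returned by the algorithm. By Claim 22(b), $j(w)$ is therefore closed for $h$. Consequently, at the stage for $w\,\#p$ the algorithm returns some $v$, a signal is defined, and $uv$ is closed for $h$. For $y\in\mathcal T_{0,1}$ we have $j(w\,\#p\,y)=uv\,\#p\,y'$ with $y'\in\mathcal T_{0,1}$. This shows $\mathcal D(h')\subseteq\mathcal D(h)$.

**Claim 23** *If $\rho_n$ is defined and $x$ is an infinite word, then $\rho_n\subseteq\Theta(h'(x))$ iff $w_n\subseteq x$.*

PROOF. The implication from right to left is immediate. Suppose $w_n\not\subseteq x$. Let $w_m$ be the longest prefix of $x$ with $m<n$, and let $w_t$ be the next prefix of $x$. Then $t>n$. The string $\Theta(h(j(w_m)0^{\ell_t}))$ is a common prefix of $F_m$ and $\Theta(h'(x))$, and it is at least as long as $\rho_n$. Since $\rho_n\not\sim F_m$, we get $\rho_n\not\subseteq\Theta(h'(x))$. □

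Now define a total learner. On input $\sigma$, it takes the largest $n\le|\sigma|$ for which $\rho_n$ is defined and $\rho_n\subseteq\sigma$. It outputs the standard program for $\Theta(\varphi_q)$, where $\#q$ is the last letter of $w_n$. If there is no such $n$, it outputs a program for the empty function.

Let $f=h'(w\,\#p\,y)\in\mathcal D(h')$, with $w,p,y$ as in Definition 19. By Claim 23, every program $q$ used on $\Theta(f)$ is named by a tag of $w\,\#p$. For these $q$ we have $\varphi_q\subseteq f$. So every conjecture computes a subfunction of $\Theta(f)$, and the learner never fails. Eventually it always selects the signal of $w\,\#p$, and its conjecture then computes $\Theta(\varphi_p)=\Theta(f)$. ■

**Theorem 24** $\mathbf{Robust}\mathcal R\mathbf{Conf}\not\subseteq\mathbf{Cons}$, *as witnessed by a subclass of $\mathcal R_{0,1}$.*

PROOF. Start with the frame $h_0(a_0\cdots a_{n-1})=0^{a_0}1\cdots0^{a_{n-1}}1$. If $\Theta_e$ is general recursive, obtain $h_{e+1}$ from $h_e$ and $\Theta_e$ by Lemma 21. Otherwise put $h_{e+1}=h_e$. By Lemma 20, choose $f_k\in\mathcal D(h_k)$ that $\mathbf M_k$ does not **Cons**-identify. Then $\mathcal C=\{f_k\mid k\in N\}$ is not in **Cons**. For general recursive $\Theta_e$,
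$$\Theta_e(\mathcal C)\subseteq\Theta_e(\mathcal D(h_{e+1}))\cup\{\Theta_e(f_0),\dots,\Theta_e(f_e)\}.$$
The right side is in $\mathcal R\mathbf{Conf}$ by Proposition 3. ■

**Corollary 25** $\mathbf{RobustCons}\subset\mathbf{RobustConf}\subset\mathbf{RobustEx}$.

PROOF. The inclusions hold by definition. They are proper by Theorem 24 and Corollary 16. ■

## 6 Uniformity with and without an Oracle

It remains to check that the oracles allowed in Theorem 8(a) can really enlarge $\mathbf{UniformRobustEx}$. The arrangement of cones below is modelled on [CJSW04, Proposition 72].

**Theorem 26** $\mathbf{UniformRobustEx}\subset\mathbf{UniformRobustEx}[A]$ *for comeager many $A$.*

PROOF. With oracle $K$ we compute numbers $0=n_0<n_1<\cdots$, programs $q_i$ and binary strings $\sigma_i$. Given $n_i$, let $q_i$ be a program for $\delta^{\tau}_{i,0}$ with $\tau=0^{n_i}$. Start with $\sigma=0^{n_i}1$ and $n=n_i+1$. For $e=0,\dots,i$ in turn, ask whether there are a binary $\sigma'\supseteq\sigma$ and an $n'\ge n$ such that
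$$\Theta_e(\sigma')\ e\text{-excludes all of }q_0,\dots,q_i\quad\text{and}\quad\Theta_e(\sigma')\not\sim\Theta_e(0^{n'}).$$
If so, replace $(\sigma,n)$ by such a pair and call $i$ *$e$-separated*. The final values are $\sigma_i$ and $n_{i+1}$.

Suppose $\Theta_e$ is general recursive and $i\ge e$ is not $e$-separated. Then, by Lemma 11,
$$\Theta_e([\sigma_i])\subseteq\Theta_e\big(Y(q_0)\cup\dots\cup Y(q_i)\cup\{0^\infty\}\big).$$
This set is finite. By continuity and compactness, there is then a length $\ell\ge|\sigma_i|$ such that all binary extensions of $\sigma_i$ of length $\ell$ are $e$-flat. Such an $\ell$ can be found with oracle $K$.

Let $\mathcal S$ be the class of all total functions among the $\varphi_{q_i}$, and let $\beta_0,\beta_1,\dots$ list the binary strings recursively. For infinite $A$, with characteristic sequence $0^{u_0}10^{u_1}1\cdots$, put
$$H_i=\sigma_i\beta_{u_i}0^\infty,\qquad\mathcal C_A=\mathcal S\cup\{H_i\mid i\in N\}.$$

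**Claim 27** $\mathcal C_A\in\mathbf{UniformRobustEx}[A]$.

PROOF. The learner for $\Theta_e$ is given $u_0,\dots,u_{e-1}$. Let $\Theta_e$ be general recursive and $F=\Theta_e(f)$ with $f\in\mathcal C_A$. The following case distinction involves only finitely many data, each computable in the limit from $F$. The learner acts on its current approximations to them.

*Case 1:* $F$ is the image of one of $0^\infty,H_0,\dots,H_{e-1}$. The learner outputs the standard program for the first such image.

Otherwise it finds the least $t$ with $\Theta_e(0^{n_t})\not\sim F$. Then $f$ is $\varphi_{q_i}$ or $H_i$ for some $i<t$.

*Case 2:* Case 1 fails, and $\Theta_e(\sigma_i)\subseteq F$ for some $e$-separated $i$ with $e\le i<t$. By Lemma 11, $f\ne\varphi_{q_j}$ for $j\le i$. The same holds for $j>i$, since these functions extend $0^{n_{i+1}}$. So $F$ occurs in the recursive list $\Theta_e(\beta_00^\infty),\Theta_e(\beta_10^\infty),\dots$, and the learner identifies it by enumeration.

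*Case 3:* Otherwise. Either $f=\varphi_{q_i}$ with $i<t$, or $f=H_i$ where $e\le i<t$ and $i$ is not $e$-separated. In the latter case $F=\Theta_e(\gamma0^\infty)$ for one of the extensions $\gamma$ of $\sigma_i$ of the length $\ell$ found above. So the learner obtains in the limit a finite list of programs, one of which computes $F$. It then applies Proposition 6. □

For $g\in\mathcal R$, let $\mathcal C^g$ be the class of all $f\in\mathcal R$ such that $\Theta_e(f)\in\mathbf{Ex}(\mathbf M_{g(e)})$ for every general recursive $\Theta_e$. The classes in $\mathbf{UniformRobustEx}$ are exactly the subclasses of the $\mathcal C^g$.

**Claim 28** *If $\mathcal S\subseteq\mathcal C^g$, then for every $i$ there is a binary $\beta$ with $\sigma_i\beta0^\infty\notin\mathcal C^g$.*

PROOF. Suppose this is false for $i$. Let $\Theta$ delete the prefix $\sigma_i$ from the functions that have it, and leave all other functions unchanged. By Theorem 8(b) with the empty oracle, $\Theta(\mathcal C^g)$ has a consistent learner. This class contains every $\beta0^\infty$, so the learner fails at no binary string. By Proposition 4, all $\{0,1\}$-valued members of $\Theta(\mathcal C^g)$ are rows of some total $\varphi_j$. By padding we may take $j>i$.

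By Lemma 10(c), $\varphi_{q_j}$ belongs to $\mathcal S$ and is not a row of $\varphi_j$. But it begins with $0^{n_j}$, so it does not extend $\sigma_i$ and is unchanged by $\Theta$. Thus it belongs to $\Theta(\mathcal C^g)$, a contradiction. □

Fix $g\in\mathcal R$. If $\mathcal S\not\subseteq\mathcal C^g$, then no $\mathcal C_A$ is contained in $\mathcal C^g$. Otherwise, by Claim 28, every finite initial segment of an oracle has an extension that determines some $u_i$ with $H_i\notin\mathcal C^g$. So the infinite $A$ with $\mathcal C_A\subseteq\mathcal C^g$ form a nowhere dense set. There are only countably many $g$ and countably many finite sets $A$, so the theorem follows from Claim 27. ■

**Corollary 29** *For comeager many $A$,*
$$\mathbf{UniformRobustEx}\subset\mathbf{UniformRobustEx}[A]\subseteq\mathbf{Cons}.$$

PROOF. Combine Corollary 17 and Theorem 26. ■

## 7 Conclusion

We have characterized the oracles for which uniformly robust learning forces consistency: they are those that compute no $\mathrm{DNR}^K$ function. For all other oracles, even finite teams of conforming learners are insufficient. Robustness alone therefore does not imply consistency, and this remains so when all images are required to have total conforming learners.

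Our constructions give no constant bound on the number of mind changes. We do not know whether a robustly **Ex**-learnable class that can be learned with at most one mind change must be consistently learnable. It would also be interesting to characterize the oracles $A$ with $\mathbf{UniformRobustEx}[A]=\mathbf{UniformRobustEx}$.
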